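# Spectral Gap, Hitting Time, or No Linear Rate: Saddle-Point Methods for Multi-Agent Sharing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alghunaim, Yan and Sayed recast the multi-agent sharing problem as a saddle-point problem over the network. Their algorithm, PED², converges linearly for every convex coupling function, at a rate set by the spectral gap. We ask when general-purpose solvers of the same saddle-point problem do as well, and answer this for every convex coupling constraint and every network. If the constraint set is affine, they do. If it is any other polyhedron, their time constant is, up to a logarithm, the hitting time of the network, which grows at least linearly with the number of agents. If it is not a polyhedron, no solver in which errors accumulate polynomially has a linear rate uniform in the data. We also find the exact sublinear rates on $\ell_p$ balls. It follows that PG-EXTRA and NIDS can converge sublinearly on a strongly-convex problem in two variables whose only non-smooth term is a common Euclidean norm.

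## I. Introduction

A network of $K\ge2$ agents, in which only neighbors exchange messages, is to solve

$$\min_{w_1,\dots,w_K}\ \sum_{k=1}^K J_k(w_k)+g\Big(\sum_{k=1}^K B_kw_k\Big).\tag{1}$$

The cost $J_k$ and the matrix $B_k\in\mathbb R^{E\times Q_k}$ are private, and the convex function $g$ is public. The work [1] turns (1) into the saddle-point problem (2) below and proves that PED² converges linearly. It also remarks that existing saddle-point algorithms can be run on (2), but that their linear convergence theorems do not apply, because (2) is strongly-convex in only part of its primal variable.

We ask whether this is a weakness of those theorems or a property of (2). For which coupling constraints $\sum_kB_kw_k\in C$ can a general-purpose solver of (2) match PED², and how much does it lose otherwise?

**Literature Review.** The rank condition of [1] was relaxed in [2], [3]. Like PED², these methods enforce agreement on the *input* of the proximal map, whereas (2) only asks for agreement on its output. Optimal methods for affine constraints appear in [4], and accelerated methods for (1) in [5].

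For consensus problems, [6] obtains linear convergence with a common non-smooth term. It rules it out for agent-specific terms in high dimension. That lower bound does not decide how PG-EXTRA [7] and NIDS [8] behave when the term is common.

Splitting methods converge linearly under metric subregularity, which holds for piecewise linear-quadratic problems [9]. Subregularity is also necessary in a suitable sense [11]. The closest work is by Yuan and Xiao [10]. They prove linear convergence of Proximal-Tracking under a regularity condition, verify the condition for polyhedral terms with an unspecified Hoffman constant, and give a two-agent example with common term $\frac23|z|^{3/2}$ on which that algorithm has error of order $i^{-2}$. To our knowledge, neither the class of constraints that permit a linear rate nor the sharp dependence of that rate on the network has been determined.

**Contribution.** We determine both. Theorem 1 is a lower bound for all methods with a mild stability property, including an accelerated one. It assumes convergence of the decisions $w_k$ only. Theorem 2 matches it, up to a logarithm, for the standard splitting methods. Theorem 3 gives their exact rates on $\ell_p$ balls.

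The proofs rest on two facts about Hoffman's bound [12] for redistributing a resource over a graph. The bound holds only for polyhedra, and for non-affine polyhedra its squared constant has the order of the hitting time. The first fact is related to the characterization of polyhedra by Walkup and Wets [13]. Theirs involves all affine maps, while ours involves only summation.

**Notation.** Subscripts $k$ index agents and superscripts $i$ index iterates. We write $\|x\|_P^2=x^\top Px$, $\mathbb 1$ for the all-ones vector, and $\dagger$ for the pseudo-inverse. A closed convex set $D$ has projection $\Pi_D$, support function $\sigma_D$ and normal cones $N_D(u)$.

## II. Saddle-Point Reformulation

This section recalls the reformulation of [1] and introduces the problems used in our lower bounds. Let $w=\mathrm{col}\{w_k\}$, $\mathcal J(w)=\sum_kJ_k(w_k)$ and $\mathcal B_d=\mathrm{blkdiag}\{B_k\}$.

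**Assumption 1 (Objective Functions).** $\mathcal J$ is $\delta$-smooth and $\nu$-strongly-convex, each $B_k$ has full row rank, and $g$ is the indicator function of a nonempty closed convex set $C\subsetneq\mathbb R^E$.

**Assumption 2 (Combination Matrices).** $A$ is primitive, symmetric and doubly-stochastic. We set $\bar A=(I+A)/2$, $L=(I-\bar A)^{1/2}$, $\bar{\mathcal A}=\bar A\otimes I_E$ and $\mathcal L=L\otimes I_E$. Note that $\|\mathcal L\|<1$.

With $\mathcal G^*(y)=\frac1K\sum_kg^*(y_k)$, the reformulation is

$$\boxed{\ \min_{w,x}\max_y\ \ \mathcal J(w)+y^\top\mathcal B_dw+y^\top\mathcal Lx-\mathcal G^*(y)\ }\tag{2}$$

and its optimality conditions are

$$\text{(a) }\nabla\mathcal J(w)+\mathcal B_d^\top y=0,\qquad\text{(b) }\mathcal Ly=0,\qquad\text{(c) }\mathcal B_dw+\mathcal Lx\in\partial\mathcal G^*(y).\tag{3}$$

Put $D=C/K$ and $\mathcal D=D^K$. Then $\mathcal G^*=\sigma_{\mathcal D}$, and $s\in\partial\mathcal G^*(y)$ means that $s\in\mathcal D$ and $y\in N_{\mathcal D}(s)$. We regard $\mathcal Lx$ as a transfer between the agents, $s_k$ as the share of agent $k$, and $y_k$ as its price.

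Let $(w^\star,\lambda^\star)$ be the unique primal-dual solution of (1). The saddle points of (2) form the set

$$\mathcal S=\{w^\star\}\times\{x:\mathcal B_dw^\star+\mathcal Lx\in\mathcal D\}\times\{\mathbb 1\otimes\lambda^\star\}.$$

One inclusion follows from [1, Lemma 1]. For the other, any $s=\mathcal B_dw^\star+\mathcal Lx\in\mathcal D$ satisfies $(\mathbb 1\otimes\lambda^\star)^\top s=\sigma_C(\lambda^\star)=\sigma_{\mathcal D}(\mathbb 1\otimes\lambda^\star)$, which gives (3c).

### A. Two Network Time Scales

Define

$$t_{\rm rel}=\max_{\psi\ne0,\ \mathbb 1^\top\psi=0}\frac{\|\psi\|^2}{\|L\psi\|^2},\qquad t_{\rm hit}=\max_j\ \max_{\psi\neq0,\ \psi_j=0}\frac{\|\psi\|^2}{\|L\psi\|^2}.\tag{4}$$

The first quantity is the inverse spectral gap of $\bar A$. The second equals $\max_j\lambda_{\max}((I-\bar A_{-j})^{-1})$, where $\bar A_{-j}$ omits row and column $j$. The row sums of this inverse are the expected times for the random walk $\bar A$ to reach $j$. By [15, Lemma 10.2], $t_{\rm hit}$ is therefore within a factor of two of the largest expected hitting time.

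Shifting $\psi$ by a constant shows that $t_{\rm hit}\ge t_{\rm rel}\ge1$. Taking $\psi=\mathbb 1-e_j$ shows that $t_{\rm hit}\ge K$. On the complete graph with $A=\frac1K\mathbb 1\mathbb 1^\top$, we have $t_{\rm rel}=2$ and $t_{\rm hit}=2K$. For a polyhedron $C$, let

$$T_C=\begin{cases}t_{\rm rel},&C\text{ affine},\\ t_{\rm hit},&\text{otherwise.}\end{cases}$$

### B. Test Problems

Call $c\in\mathbb R^{EK}$ *admissible* if $\sum_kc_k\in C$. For such $c$, define

$$v(c)=c-\Pi_{\mathcal D}(c),\quad d(c)=\|v(c)\|,\quad\rho(c)=\min\{\|x\|:c+\mathcal Lx\in\mathcal D\},\quad R(c)=\|\mathcal L^\dagger c\|.$$

The choice $x=-\mathcal L^\dagger c$ gives every agent the mean share $\bar c\in D$. Hence $d\le\rho\le R$.

The *test problem* with admissible data $c$ has $B_k=I$ and $J_k(w_k)=\frac12\|w_k-c_k\|^2$. Its solution is $w^\star=c$, $\lambda^\star=0$. Its *local start* is

$$w^0=\Pi_{\mathcal D}(c),\qquad x^0=0,\qquad y^0=v(c),\tag{5}$$

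which is what the agents obtain without transfers. This point satisfies (3a) and (3c).

We study guarantees of the form

$$\|w^i-w^\star\|\le\Gamma e^{-i/\tau}R(c)\quad\text{for all admissible }c\text{ and all }i\ge1,\tag{6}$$

where $\Gamma\ge1$ and $\tau>0$. For PED² with $\mu_w=1$ and $\mu_y=1/2$, started at (5), the constants of [1, Theorem 1] satisfy $\gamma=\max\{1/2,1-1/t_{\rm rel}\}$ and $C_o\le6R(c)^2$. Thus **PED² satisfies (6) with $\Gamma=4$ and $\tau=4t_{\rm rel}$ for every $C$.**

## III. Decentralized Strategies

We now describe the methods to which our results apply.

### A. General Splitting Algorithm

Let $\xi=\mathrm{col}\{w,x,y\}$. A *splitting method* is a recursion

$$P(\xi^{i-1}-\xi^i)=\begin{bmatrix}\nabla\mathcal J(w^{i-\theta})+\mathcal B_d^\top y^i\\ \mathcal Ly^i\\ s^i-\mathcal B_dw^i-\mathcal Lx^i\end{bmatrix},\qquad s^i\in\partial\mathcal G^*(y^i).\tag{7}$$

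Here $\theta\in\{0,1\}$, the matrix $P$ is symmetric, and for some $\epsilon\in(0,\delta/2]$,

$$P\succeq2\epsilon I+\theta\,\mathrm{blkdiag}\{\tfrac\delta2I,0,0\}.\tag{8}$$

This way of writing primal-dual methods comes from [16]–[18]. Let $\mathcal K=[\mathcal B_d\ \ \mathcal L]$. The choice

$$P=\begin{bmatrix}I/\alpha&-\mathcal K^\top\\-\mathcal K&I/\beta\end{bmatrix}$$

gives the Chambolle–Pock method [19] for $\theta=0$ and the Condat–Vũ method [17], [18] for $\theta=1$. The choice $P=\mathrm{blkdiag}\{I/\alpha,\ I/\beta-\alpha\mathcal K\mathcal K^\top\}$ with $\theta=1$ gives the method of [20], one of those mentioned in [1]. Since $\|\mathcal L\|<1$, the step-sizes can be chosen so that $\epsilon$ and a bound on $\|P\|$ do not depend on the network.

**Lemma 1 (Basic Inequality).** *Let $\hat\xi$ satisfy (3a) and (3c), and let $\nu_0=2\epsilon\nu/\delta$. Then*

$$\|\xi^i-\hat\xi\|_P^2+\nu_0\|w^i-\hat w\|^2+\epsilon\|\xi^i-\xi^{i-1}\|^2\le\|\xi^{i-1}-\hat\xi\|_P^2+2\|\mathcal L\hat y\|\,\|x^i-\hat x\|.\tag{9}$$

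*Proof.* Let $G=(\nabla\mathcal J(w^{i-\theta})-\nabla\mathcal J(\hat w))^\top(w^i-\hat w)$. Cocoercivity gives $2G\ge-\frac{\theta\delta}2\|w^i-w^{i-1}\|^2$. The descent lemma and strong convexity give $2G\ge\nu\|w^i-\hat w\|^2-\theta\delta\|w^i-w^{i-1}\|^2$. Averaging these bounds, with weight $2\epsilon/\delta$ on the second, yields

$$2G\ge\nu_0\|w^i-\hat w\|^2-\theta(\tfrac\delta2+\epsilon)\|w^i-w^{i-1}\|^2.$$

Multiply (7) by $2(\xi^i-\hat\xi)^\top$ and put $\hat s=\mathcal B_d\hat w+\mathcal L\hat x$. The skew terms cancel, leaving

$$\|\xi^{i-1}-\hat\xi\|_P^2-\|\xi^i-\hat\xi\|_P^2-\|\xi^i-\xi^{i-1}\|_P^2=2G+2(s^i-\hat s)^\top(y^i-\hat y)+2(x^i-\hat x)^\top\mathcal L\hat y.$$

The middle term on the right is nonnegative because $\partial\mathcal G^*$ is monotone. Now apply (8). ∎

### B. Stable Methods

**Definition 1 (Stability).** Let $M,m>0$. A method is $(M,m)$-*stable* if, on every test problem started at (5),

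$$\inf_{i\ge t}\|w^i-w^0\|\le Mt^m\|\mathcal Ly^0\|\quad\text{for all integers }t\ge1.\tag{10}$$

The point (5) is an exact saddle point of the problem obtained by adding $-x^\top\mathcal Ly^0$ to (2). A run on (2) is a run on that problem with a gradient error of size $\|\mathcal Ly^0\|$. So (10) asks only that a solver started at a solution accumulate errors at most polynomially. It places no restriction on the form of the updates.

**Lemma 2 (Stable Methods).** *(a) Every splitting method is $(2/\sqrt{\epsilon\nu_0},\,1/2)$-stable.*

*(b) Eliminating $w$ and $y$ from a test problem leaves the function $h(x)=\frac12d(c+\mathcal Lx)^2$. Nesterov's method on $h$, with unit step, momentum $\frac{i-1}{i+2}$ and output $w^i=c-v(c+\mathcal Lx^i)$, is $(2,1)$-stable.*

*Proof.* (a) Use (9) with $\hat\xi=\xi^0$. Put $a_i=\|\xi^i-\xi^0\|_P$ and $b=\|\mathcal Ly^0\|/\sqrt{2\epsilon}$. Then $a_i^2\le a_{i-1}^2+2ba_i$, so $a_i\le2ib$. Summing (9) gives

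$$\nu_0\sum_{i=1}^{2t}\|w^i-w^0\|^2\le4b^2t(2t+1).$$

Hence some $i\in[t,2t]$ has $\|w^i-w^0\|^2\le8b^2t/\nu_0$.

(b) The convex 1-smooth function $\hat h(x)=h(x)-x^\top\mathcal Ly^0$ is minimized at $x^0=0$. By [21, Proposition 2], the method started at a minimizer, with gradient errors $e_i$, satisfies $\hat h(x^t)-\hat h(0)\le2(t+1)^{-2}(2\sum_{i\le t}i\|e_i\|)^2$. Here the right side equals $2t^2\|\mathcal Ly^0\|^2$. Since $\frac12d^2$ is convex with 1-Lipschitz gradient $v$, the left side is at least $\frac12\|v(c+\mathcal Lx^t)-v(c)\|^2=\frac12\|w^t-w^0\|^2$. ∎

## IV. Convergence Results

This section states the main results. Assumptions 1 and 2 hold throughout.

**Theorem 1 (Lower Bound).** *Fix any network. If an $(M,m)$-stable method satisfies (6), then $C$ is a polyhedron and*

$$\tau\ \ge\ \frac{\big\lfloor\big(T_C/(4M^2)\big)^{1/(2m)}\big\rfloor}{\log(2\Gamma\sqrt{T_C})}.\tag{11}$$

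*Proof.* See Appendix A. ∎

**Theorem 2 (Linear Convergence).** *Let $C$ be a polyhedron. For a splitting method with any starting point, $V_i=\min_{\xi\in\mathcal S}\|\xi^i-\xi\|_P^2$ satisfies*

$$V_i\le\Big(1-\frac1{\kappa T_C}\Big)V_{i-1}.$$

*The constant $\kappa$ depends only on $\nu$, $\delta$, $\epsilon$, $\|P\|$, the extreme singular values of $\mathcal B_d$, and the normal cones of $C$.*

*Proof.* See Appendix B. ∎

On test problems $V_0\le3\|P\|R(c)^2$, so Theorem 2 gives (6) with $\Gamma^2=3\|P\|/(2\epsilon)$ and $\tau=2\kappa T_C$. For a fixed $C$, with $\Gamma$, $\epsilon$ and $\|P\|$ bounded independently of the network, we obtain the following time constants.

| Constraint set | Splitting methods | PED² |
|---|---|---|
| Affine | $t_{\rm rel}$, up to a logarithm | $O(t_{\rm rel})$ |
| Any other polyhedron | $t_{\rm hit}$, up to a logarithm | $O(t_{\rm rel})$ |
| Not a polyhedron | no finite value | $O(t_{\rm rel})$ |

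The budget constraint $\sum_kw_k\le b$ simulated in [1] belongs to the second row. On the complete graph, PED² then has $\tau=O(1)$. Splitting methods have $\tau=\Omega(K/\log K)$, and the accelerated method of Lemma 2 has $\tau=\Omega(\sqrt K/\log K)$.

The third row excludes a rate that is uniform in the data. The next result shows sublinear convergence on a single instance.

**Theorem 3 (Sublinear Convergence).** *Fix any network. Let $D$ be the unit $\ell_p$ ball in $\mathbb R^2$, with $2\le p<\infty$. Let $c_k=(\eta\vartheta_k,1)$, where $\vartheta\ne0$ and $\sum_k\vartheta_k=0$. Run a splitting method with $P=P_0\otimes I_2$ on this test problem, from (5) or from $(c,0,0)$. For every sufficiently small $\eta>0$, as $t\to\infty$,*

$$\frac1t\sum_{i=1}^t\|w^i-w^\star\|=\begin{cases}\Theta(t^{-1}\log t),&p=2,\\ \Theta\big(t^{-p/(2p-2)}\big),&p>2.\end{cases}$$

*Proof.* See Appendix C. ∎

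The condition on $P$ says that the method treats the two coordinates alike, as all the methods named above do. Lemma 1 bounds this average by $O(t^{-1/2})$ for every convex $g$. Letting $p\to\infty$ shows that the exponent $1/2$ cannot be improved. These instances lack strict complementarity, since the constraint is active with a zero multiplier.

**Remark 1 (Why PED² escapes).** Conditions (3) require equal prices. The fixed points of PED² also have equal shares [1, Lemma 2], so PED² keeps moving at saddle points whose shares differ. This is legitimate because all agents hold the same $g$, a fact that a general-purpose solver does not use. By Theorem 1, any method with the guarantee of PED² must violate (10) for every non-polyhedral $C$.

**Remark 2 (Smooth coupling).** Smoothing the constraint does not help. For $g=\frac1{2K}\mathrm{dist}^2(\cdot,C)$, the point $(c-v(c)/2,\,0,\,v(c)/2)$ satisfies (3a) and (3c). With this start, inequality (13) below holds with $2\Gamma$ in place of $\Gamma$, and therefore so does Theorem 1.

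## V. Examples

We illustrate the results on the dual of the test problem,

$$\min_{y\in\mathbb R^E}\ \sum_{k=1}^K\Big(\tfrac12\|y-c_k\|^2+\sigma_D(y)\Big).$$

This is a strongly-convex consensus problem with a common regularizer, and its solution is $0$.

PG-EXTRA [7] with step $\alpha$, started at zero, reads

$$y^i=\mathrm{prox}_{\alpha\mathcal G^*}\big(\bar{\mathcal A}y^{i-1}-\alpha(y^{i-1}-c)+\alpha\mathcal Lx^{i-1}\big),\qquad x^i=x^{i-1}-\mathcal Ly^i/\alpha.$$

With $w^i=c-y^i$, this is (7) with $\theta=1$ and $P=\mathrm{blkdiag}\{I,\ \alpha I,\ \bar{\mathcal A}/\alpha-I\}$. Theorem 3 therefore applies to it for every $\alpha<\lambda_{\min}(\bar A)$.

NIDS [8] with unit step reduces to

$$y^i=v(z^i),\qquad z^{i+1}=z^i-\mathcal L^2y^i,\qquad z^1=c.\tag{12}$$

In comparison, PED² with unit steps produces $y^i=v(\bar{\mathcal A}^ic)$, whose norm is at most $(1-1/t_{\rm rel})^i\|c-\mathbb 1\otimes\bar c\|$.

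**The $\ell_1$ norm.** Let $D=[-1,1]$, and let $j$ attain the maximum in (4). Consider the nonempty open set of data with $c_k>1$ for $k\ne j$, $c_j>-1$ and $\sum_kc_k<K$. The recursion (12) conserves $\sum_kz_k^i$. By induction, $z_k^i>1$ for $k\ne j$ and $z_j^i\in(-1,1)$, so the nonzero entries of $y^i$ are multiplied by $\bar A_{-j}$ at each step. This is the toppling rule of a divisible sandpile [22]. The top eigenvector of $\bar A_{-j}$ can be taken nonnegative, and hence

$$\|y^i\|=\Theta\big((1-1/t_{\rm hit})^i\big).$$

On the complete graph the factor is $1-1/(2K)$, against at most $1/2$ for PED².

**The Euclidean norm.** Let $D$ be the unit disc, $K=2$, $A=\frac12\mathbb 1\mathbb 1^\top$ and $c_{1,2}=(\pm1,1)$. Then $z^i_{1,2}=(\pm a_i,1)$, where $a_i$ decreases to zero according to

$$a_{i+1}=\tfrac12a_i\big(1+(1+a_i^2)^{-1/2}\big)=a_i-\tfrac14a_i^3+O(a_i^5).$$

Thus $a_i^2\sim2/i$, and the error of each agent is $\|y_k^i\|=\sqrt{1+a_i^2}-1\sim1/i$.

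## VI. Conclusion

The guarantee of PED² does not follow from the saddle-point reformulation that motivates it. Standard solvers of that reformulation match it for affine constraints, replace the relaxation time by the hitting time for all other polyhedra, and have no uniform linear rate otherwise. Our classification concerns constraint sets. We have not classified general coupling functions, and a logarithm separates Theorems 1 and 2.

## Appendix A: Proof of Theorem 1

We first prove a criterion for polyhedrality. For a closed convex set $S\subset\mathbb R^n$ and $u\in S$, write

$$\omega_S(u,a)=\mathrm{dist}(u+a,S)+\mathrm{dist}(u-a,S).$$

**Lemma 3 (Polyhedrality).** *Let $D\subset\mathbb R^n$ be nonempty, closed and convex. For $u\in D$, let $U_u$ be the subspace parallel to the smallest face containing $u$. If some $\kappa>0$ satisfies*

$$\mathrm{dist}^2(a,U_u)\le\kappa\|a\|\,\omega_D(u,a)\quad\text{for all }u\in D,\ a\in\mathbb R^n,$$

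*then $D$ is a polyhedron.*

*Proof.* Call $u\in S$ *$\kappa$-sharp* if $\|a\|\le\kappa\,\omega_S(u,a)$ for all $a$. We claim that $S$ has at most $(4\kappa)^n$ such points.

Let $\mathbb B$ be the unit ball and $Y_u=N_S(u)\cap\mathbb B$. This set is the subdifferential of $\mathrm{dist}(\cdot,S)$ at $u$. Replacing $a$ by $\eta a$ and letting $\eta\downarrow0$ gives $\|a\|\le\kappa(\sigma_{Y_u}(a)+\sigma_{Y_u}(-a))$. Hence $Y_u-Y_u\supseteq\mathbb B/\kappa$.

The Rogers–Shephard inequality $\mathrm{vol}(Y-Y)\le\binom{2n}n\mathrm{vol}(Y)$ [23] now gives $\mathrm{vol}(Y_u)\ge(4\kappa)^{-n}\mathrm{vol}(\mathbb B)$. A linear function in the interior of $N_S(u)$ is maximized over $S$ only at $u$. The sets $Y_u\subset\mathbb B$ thus have disjoint interiors, which proves the claim.

Intersecting $D$ with the orthogonal complement of its lineality space preserves the hypothesis. We may therefore assume that $D$ contains no line, and also that $n\ge2$. At an extreme point $U_u=\{0\}$, so every extreme point is $\kappa$-sharp. There are finitely many of them.

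It remains to count the faces that are half-lines. The recession cone is closed and pointed. Hence there are a unit vector $b$ and a number $\alpha>0$ such that $b^\top e\ge\alpha$ for all unit recession directions $e$. Choose a hyperplane $H=\{z:b^\top z=\beta\}$, with $\beta>b^\top u$ for all extreme points $u$.

A half-line face with direction $e$ starts at an extreme point. It therefore crosses $H$ at a relative interior point $u$, where $U_u=\mathbb Re$. Different faces give different points. For $a\perp b$,

$$\mathrm{dist}^2(a,\mathbb Re)=\|a\|^2-(a^\top e)^2\ge\alpha^2\|a\|^2.$$

Since $\omega_D\le\omega_{D\cap H}$, the point $u$ is $(\kappa/\alpha^2)$-sharp for $D\cap H$ within $H$. By the claim, there are finitely many half-line faces.

A closed convex set without lines is generated by its extreme points and the directions of its half-line faces [24, Theorem 18.5]. So $D$ is finitely generated, and hence polyhedral [24, Theorem 19.1]. ∎

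We turn to the theorem. Since $\|w^0-w^\star\|=d(c)$, the triangle inequality, (6) and (10) give

$$d(c)\le\Gamma e^{-t/\tau}R(c)+Mt^m\|\mathcal Lv(c)\|\tag{13}$$

for all admissible $c$ and all integers $t\ge1$.

**Step 1: an error bound.** If $d=d(c)>0$, take $t=\lceil\tau\log(2\Gamma R/d)\rceil$ in (13). This gives $d\le2Mt^m\|\mathcal Lv\|$. Since $R/d\ge1$, we have $2Mt^m\le\kappa_1(R/d)^{1/2}$, with $\kappa_1$ independent of $c$. Thus

$$d(c)^{3/2}\le\kappa_1R(c)^{1/2}\|\mathcal Lv(c)\|.\tag{14}$$

We integrate (14) by the Łojasiewicz length argument, as in [14]. Let $\dot x=-\mathcal Lv(c+\mathcal Lx)$ with $x(0)=0$. This is the gradient flow of the convex function $h$ of Lemma 2, and $c+\mathcal Lx$ stays admissible.

The flow stays in the range of $\mathcal L$. Therefore $R(c+\mathcal Lx)$ is the distance from $x$ to the minimizer $-\mathcal L^\dagger c$, and it does not increase. While $d=d(c+\mathcal Lx)$ is positive, $d\dot d=-\|\dot x\|^2$, so (14) yields

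$$\|\dot x\|\le-\kappa_1R(c)^{1/2}d^{-1/2}\dot d.$$

The trajectory thus has length at most $2\kappa_1\sqrt{R(c)d(c)}$. Its limit is a minimizer of $h$, and so

$$\rho(c)^2\le4\kappa_1^2R(c)\,d(c).\tag{15}$$

**Step 2: $C$ is a polyhedron.** Given $u\in D$ and $a\in\mathbb R^E$, take $c=\mathrm{col}\{u+a,u-a,u,\dots,u\}$. Then $d(c)\le\omega_D(u,a)$ and $R(c)\le\sqrt{2t_{\rm rel}}\,\|a\|$.

If $s=c+\mathcal Lx\in\mathcal D$, the points $s_k\in D$ have mean $u$. They all lie in the smallest face containing $u$, so

$$\|x\|\ge\|s_1-c_1\|\ge\mathrm{dist}(a,U_u).$$

Thus (15) implies the hypothesis of Lemma 3.

**Step 3: the rate.** Write $T=T_C$, and suppose first that $D$ is not affine. Take $q$ in its relative interior. Let $u$ be a nearest point to $q$ on the relative boundary, and put $e=(u-q)/\|u-q\|$. Within the affine hull of $D$, the ball centered at $q$ through $u$ lies in $D$. A hyperplane of that hull supporting $D$ at $u$ also supports the ball. Hence $e\in N_D(u)$. Moreover, $u-\eta e\in D$ for small $\eta>0$.

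Let $j$ and a unit vector $\psi$ attain $t_{\rm hit}$ in (4). We may take $\psi\ge0$, since taking absolute values does not increase $\|L\psi\|$. For $k\ne j$ we have $T(L^2\psi)_k=\psi_k$. The entries of $L^2\psi$ sum to zero, so $(L^2\psi)_j<0$. Set

$$c=\mathbb 1\otimes u+\eta\,T(L^2\psi)\otimes e.$$

This vector is admissible, and $v(c)=\eta\,\psi\otimes e$ for small $\eta$.

If $D$ is affine, the same formulas hold with any $u\in D$, a unit normal $e$, and a unit vector $\psi$ attaining $t_{\rm rel}$. In both cases,

$$d(c)=\eta,\qquad\|\mathcal Lv(c)\|=\eta/\sqrt T,\qquad R(c)=\eta\sqrt T.$$

Inequality (13) becomes $1\le\Gamma e^{-t/\tau}\sqrt T+Mt^m/\sqrt T$. Let $t$ be the numerator in (11). If $t=0$, there is nothing to prove. Otherwise the last term is at most $1/2$, and (11) follows. ∎

## Appendix B: Proof of Theorem 2

**Lemma 4 (Redistribution).** *If $C$ is a polyhedron, then $\rho(c)^2\le\kappa_CT_C\,d(c)^2$ for all admissible $c$. The constant $\kappa_C$ depends only on the normal cones of $C$.*

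*Proof.* If $C$ is affine, $v$ acts on each block by one affine map, which vanishes at $\bar c$. The blocks of $v(c)$ then sum to zero. So $x=-\mathcal L^\dagger v(c)$ is feasible, and we may take $\kappa_C=1$.

In general, $D$ has the same finite family of normal cones as $C$. Fix finitely many unit vectors $g_r$ such that each of these cones is defined by some of the inequalities $g_r^\top y\le0$. Hoffman's theorem [12] gives a constant $\chi$ with the following property. For every consistent system $g_r^\top y\ge b_r$, $r\in I$, the distance from any point to the solution set is at most $\chi$ times its largest violation. The constant depends on neither $I$ nor $b$.

Let $x$ attain $\rho(c)$, and put $s=c+\mathcal Lx$. The optimality conditions of this quadratic program give $x=-\mathcal L\psi$ with $\psi_k\in N_D(s_k)$. Let $\bar\psi$ be the mean of the blocks and $\omega=\max_k\|\psi_k-\bar\psi\|$. Applying (4) to each coordinate gives, for every $j$,

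$$K\|\psi_j-\bar\psi\|^2\le\sum_k\|\psi_k-\psi_j\|^2\le t_{\rm hit}\|\mathcal L\psi\|^2.$$

Hence $K\omega^2\le t_{\rm hit}\|x\|^2$.

Consider the set $\{y:\psi_k-y\in N_D(s_k)\text{ for all }k\}$. It contains $0$, and it is described by inequalities $g_r^\top y\ge g_r^\top\psi_k$. Keeping the largest right-hand side for each $r$ gives a system of the above form, which $\bar\psi$ violates by at most $\omega$. The set therefore contains a point $y$ with $\|y-\bar\psi\|\le\chi\omega$.

The vector $\psi'=\psi-\mathbb 1\otimes y$ lies in $N_{\mathcal D}(s)$ and satisfies $x=-\mathcal L\psi'$. Its norm is at most $(1+\chi)\sqrt K\omega$. Consequently,

$$\|x\|^2=\psi'^\top(c-s)\le\psi'^\top\big(c-\Pi_{\mathcal D}(c)\big)\le(1+\chi)\sqrt{t_{\rm hit}}\,\|x\|\,d(c).\qquad∎$$

To prove the theorem, let $\Delta_i=\|w^i-w^\star\|+\|\xi^i-\xi^{i-1}\|$. Write $\lesssim$ for inequalities up to constants of the kind allowed in its statement. Applying (9) at the point of $\mathcal S$ nearest to $\xi^{i-1}$ gives

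$$\Delta_i^2\lesssim V_{i-1}-V_i.\tag{16}$$

Put $c^i=\mathcal B_dw^\star+\mathcal Lx^i$, which is admissible. The first row of (7), together with (3a) and the full row rank of $\mathcal B_d$, gives the first bound below. The third row gives the second:

$$\|y^i-\mathbb 1\otimes\lambda^\star\|\lesssim\Delta_i,\qquad\|c^i-s^i\|\lesssim\Delta_i.\tag{17}$$

Since $s^i\in\mathcal D$, we get $d(c^i)\lesssim\Delta_i$. The distance from $x^i$ to the middle factor of $\mathcal S$ is $\rho(c^i)$. Lemma 4 therefore yields

$$V_i\lesssim T_C\Delta_i^2\lesssim T_C(V_{i-1}-V_i).$$

Rearranging and using $T_C\ge1$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

Here constants may depend on the network, $P$, $\epsilon$, $p$ and $\vartheta$, but not on $i$ or on small $\eta$. The point $u=(0,1)$ is extreme in $D$, so

$$\mathcal S=\{(c,x,0):c+\mathcal Lx=\mathbb 1\otimes u\}.$$

Let $\xi^o$ be the $P$-projection of $\xi^0$ onto this affine set. By the second row of (7), every step is $P$-orthogonal to the directions of $\mathcal S$. Thus $V_i=\|\xi^i-\xi^o\|_P^2$.

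The bounds (16) and (17) did not use polyhedrality and remain valid. Since $V_0\lesssim\eta^2$, we have $\Delta_i\lesssim\eta$.

**Upper bound.** Write $s_k^i=(a_k^i,b_k^i)\in D$. Summing the second coordinates of $c^i-s^i$ and using (17) gives $\sum_k(1-b_k^i)\lesssim\Delta_i$. Every term of this sum is nonnegative, and $|a_k^i|^p\le p(1-b_k^i)$. Therefore $\|c^i-\mathbb 1\otimes u\|\lesssim\Delta_i^{1/p}$, and $V_i\lesssim\Delta_i^{2/p}$.

By (16), $V_{i-1}\ge V_i(1+\kappa_2V_i^{p-1})$ for some $\kappa_2>0$. As long as $V_i>0$, this implies

$$V_i^{1-p}-V_{i-1}^{1-p}\ge\frac{\kappa_2}{1+\kappa_2V_0^{p-1}}.$$

Hence

$$V_t\lesssim t^{-1/(p-1)}.\tag{18}$$

The Cauchy–Schwarz inequality and (16) now give

$$\sum_{t<i\le2t}\|w^i-w^\star\|\lesssim\sqrt{tV_t}\lesssim t^{(p-2)/(2p-2)}.$$

Summing over dyadic blocks proves the upper bound.

**Lower bound.** Let $[\cdot]_1$ and $[\cdot]_2$ collect the first and second coordinates of all blocks. For small $\eta$, every $b_k^i$ is at least $1/2$. Since $y_k^i\in N_D(s_k^i)$,

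$$[y_k^i]_2\ge0,\qquad[y_k^i]_1=[y_k^i]_2\,\mathrm{sgn}(a_k^i)\big(|a_k^i|/b_k^i\big)^{p-1}.$$

Put $\beta_i=\sum_k[y_k^i]_2$, so that $0\le\beta_i\lesssim\eta$. Then

$$[y^i]_1^\top a^i\ge0,\qquad\|[y^i]_1\|\lesssim\beta_i\|a^i\|^{p-1}.\tag{19}$$

Let $\zeta^i=[\xi^i-\xi^o]_1\in\mathbb R^{3K}$. Because $P=P_0\otimes I_2$ and $[c+\mathcal Lx^o]_1=0$, this vector obeys the three equations in (7) with matrix $P_0$, cost $\frac12\|\cdot\|^2$, and $a^i$ in place of $s^i$. The computation of Lemma 1 applies with $\hat\xi=0$, using the first inequality of (19) for monotonicity. It gives

$$\|\zeta^i\|_{P_0}^2+\nu_0\|[w^i-c]_1\|^2+\epsilon\|\zeta^i-\zeta^{i-1}\|^2\le\|\zeta^{i-1}\|_{P_0}^2.\tag{20}$$

Let $Z=\{0\}\times\mathbb R^K\times\{0\}$. In the $P_0$ inner product, let $\ell_i$ and $r_i$ be the norms of the components of $\zeta^i$ in $Z$ and orthogonal to $Z$. By the first row of the recursion,

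$$r_i\lesssim\|[w^i-c]_1\|+\|[y^i]_1\|\lesssim\|[w^i-c]_1\|+\|\zeta^i-\zeta^{i-1}\|.$$

So (20) implies, for some $\kappa_3>0$,

$$\ell_i^2+(1+\kappa_3)r_i^2\le\ell_{i-1}^2+r_{i-1}^2.\tag{21}$$

The second row gives $|\ell_i-\ell_{i-1}|\lesssim\|[y^i]_1\|$. The third row and (20) give $\|a^i\|\lesssim\|\zeta^{i-1}\|$. Combining these with (19),

$$|\ell_i-\ell_{i-1}|\lesssim\beta_i(\ell_{i-1}+r_{i-1})^{p-1}.\tag{22}$$

We claim that $r_i\le\ell_i$ and $\ell_i>0$ for all $i$, when $\eta$ is small. Initially $r_0\lesssim d(c)\lesssim\eta^p$. Also $\|\zeta^0\|\gtrsim\eta$, because $L[x^o]_1=-\eta\vartheta$. This proves the claim for $i=0$.

If the claim holds at $i-1$, then (22) gives, for some constant $\kappa_4$,

$$\ell_i\ge(1-q_i)\ell_{i-1},\qquad q_i=\kappa_4\beta_i\ell_{i-1}^{p-2}\lesssim\eta.\tag{23}$$

By (21), $(1+\kappa_3)r_i^2\le\big(2(1-q_i)^{-2}-1\big)\ell_i^2$. For small $\eta$, the right side is at most $(1+\kappa_3)\ell_i^2$. This completes the induction, so (23) holds for all $i$.

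For $p=2$, (23) gives $\log(\ell_{i-1}/\ell_i)\lesssim\beta_i$. For $p>2$, it gives $\ell_i^{2-p}-\ell_{i-1}^{2-p}\lesssim\beta_i$. Sum over $i$, and use $\ell_t\lesssim t^{-1/(2p-2)}$ from (18). For all large $t$,

$$\sum_{i=1}^t\beta_i\gtrsim\begin{cases}\log t,&p=2,\\ t^{(p-2)/(2p-2)},&p>2.\end{cases}$$

Finally, the first row of (7) telescopes. The sum $\sum_{i=1}^t(w^{i-\theta}-c+y^i)$ equals the $w$-block of $P(\xi^0-\xi^t)$, which is bounded. Adding its second coordinates gives

$$\sum_{i=1}^t\beta_i\le\sqrt K\sum_{i=1}^t\|w^i-w^\star\|+O(1),$$

and the lower bound follows. ∎
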